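# How Many Patrol Plans Does Ranked Prioritization Require?

Claude

*Autonomous unpublished manuscript*

## Abstract

A patrol planner who protects several species must weigh total reward against the needs of the most vulnerable animals. Ranked prioritization expresses this choice through one tuning parameter, and sweeping the parameter traces a Pareto frontier. We ask how many patrol plans this frontier can contain when $B$ units of effort are divided among $N$ locations. (1) We show that, for large $B$, it can contain $B^{\Omega(\sqrt{\log N})}$ plans, even with two groups and monotone Lipschitz rewards. A classical argument gives an upper bound of $B^{O(\log N)}$. Thus each optimal plan can be found in time polynomial in $N$ and $B$, but no polynomial bounds their number. (2) We obtain the lower bound by letting locations communicate through Lagrange multipliers, with many rounds of messages sharing the digits of one budget constraint. (3) We deduce that parametric knapsack with at most $n$ items and capacity at most $n$ can have $n^{\Omega(\sqrt{\log\log n})}$ breakpoints. For unbounded knapsack, this comes close to an upper bound of $n^{O(\log\log n)}$.

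## 1 Introduction

Protected areas have few ranger hours to spend, and the places with the most snares need not be those where endangered animals live. Xu et al. [2022] address this mismatch with a combinatorial bandit objective that mixes reward and *ranked prioritization* of species through a parameter $\lambda$. To inform the choice of $\lambda$, they plot the resulting Pareto frontier at ten values.

A park manager might instead ask for a list containing an optimal plan for every $\lambda$. *How long must this list be?* There are reasons to expect a polynomial answer. The plans obey a single budget constraint, so dynamic programming solves the problem for any one $\lambda$ in $O(NB^2)$ steps. Each reward curve is monotone, and $\lambda$ only multiplies it by a scalar.

The classical superpolynomial examples in parametric optimization do not apply here. Those for knapsack need very large weights [Carstensen, 1983a]. Those for shortest paths let the cost of a step depend on the current vertex [Carstensen, 1983b], whereas the reward at a location cannot depend on the effort spent elsewhere.

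We show that the list can nevertheless be superpolynomially long. Our contributions are the following:

1. We prove that, for large budgets, the worst-case length lies between $B^{\Omega(\sqrt{\log N})}$ and $B^{O(\log N)}$. The lower bound is new; the upper bound follows Gusfield [1980].
2. We give a way to simulate a multi-round computation by a separable allocation problem. Polynomial interpolation on the Boolean cube lets $\Theta(\log N)$ rounds share the space of $O(\sqrt{\log N})$ rounds.
3. We obtain what is, to our knowledge, the first superpolynomial lower bound for parametric knapsack with polynomially bounded weights.

## 2 Problem formulation

We use the model of Xu et al. [2022] with known rewards and equally spaced effort levels. A *plan* is a vector $\vec\beta\in\{0,\dots,B\}^N$ with $\sum_i\beta_i\le B$. Location $i$ has a nondecreasing Lipschitz reward $\mu_i$ with values in $[0,1]$. It holds a fraction $d_{gi}$ of group $g\in[G]$, where $\sum_i d_{gi}=1$. For $\lambda\in(0,1]$ the objective is

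$$\mathrm{obj}_\lambda(\vec\beta)=\sum_{i=1}^N\bigl(\lambda+(1-\lambda)\gamma_i\bigr)\mu_i(\beta_i),\qquad \gamma_i=\binom G2^{-1}\sum_{g<h}(d_{gi}-d_{hi}).$$

With $\theta=(1-\lambda)/\lambda\in[0,\infty)$, it is equivalent to maximize

$$\sum_{i=1}^N(1+\theta\gamma_i)\,\mu_i(\beta_i).\tag{1}$$

### 2.1 Measuring the frontier

A *menu* is a set of plans containing an optimal plan for every $\lambda$. A smallest menu has one plan for each linear piece of $\lambda\mapsto\max_{\vec\beta}\mathrm{obj}_\lambda(\vec\beta)$. Let $V(N,B)$ be the largest possible size of a smallest menu. It is nondecreasing in $N$, since we can add empty locations.

A parametric problem *separates* a finite set $\Theta$ if no solution is optimal at two different points of $\Theta$. Every menu then has at least $|\Theta|$ elements.

### 2.2 Markets with several goods

We pass through an auxiliary problem. A *market* has $D$ goods and finitely many traders. Each trader has finitely many *options*, and each option has a demand in $\mathbb Z^D$ and a cost that is affine in $\theta$. A solution picks one option per trader so that the demands sum to zero. The goal is to minimize total cost.

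## 3 Approach

We first describe a circuit that extracts the digits of $\theta$ in $m$ rounds. We then carry its signals on the prices of few goods, and define traders whose best response is to evaluate the circuit correctly.

Throughout, fix integers

$$m\ge1,\qquad b=100m,\qquad t=2^b,\qquad X\ge t^t,\qquad Q=X^t.$$

A *position* is an element of $\{0,1\}^b$, also read as an integer in $\{0,\dots,t-1\}$. Distance between positions means Hamming distance.

### 3.1 Decoding the tuning parameter

Let $\mathcal U$ be the set of polynomials of degree less than $t/2$ with coefficients in $\{0,\dots,X-1\}$. The map $u\mapsto u(X)$ is a bijection from $\mathcal U$ to $\{0,\dots,X^{t/2}-1\}$. At every position $x$ we have $0\le u(x)<Xt^{t/2}\le X^2$. Define

$$\Theta=\Bigl\{\sum_{I=0}^{mt-1}Q^{-I}u_I(X):\ u_I\in\mathcal U\Bigr\},\qquad |\Theta|=X^{mt^2/2}.\tag{2}$$

We call $I=kt+y$, with $0\le y<t$, the *block* in round $k$ at position $y$. Let $\omega_x$ be the Lagrange weights for which $\sum_{x=0}^{t-1}\omega_xP(x)=P(X)$ whenever $\deg P<t$.

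Each *gate* $g$ has a level $\ell(g)$, a finite set of values $v$, and a cost $c_g(v;\theta)$. We write $z$ for an assignment of values to gates. Each *wire* $e$ is read by one gate and has that gate's level $\ell(e)$. A wire has a *quantity* $a_e$, determined by the value of its reader. It also has a *signal* $\pi_e$, determined by the values of its *parents*, which are gates of smaller level.

There are two kinds of gates.

* The **block gate** $C_I$ has level $2I$, values $v\in\mathcal U$, and cost $\frac12v(X)^2-\theta Q^Iv(X)$. For each position $x$, it reads a wire of type 1 with quantity $v(x)$, parents $S_{I',x}$ for $I'<I$, and signal
$$\omega_x\sum_{I'<I}Q^{I-I'}z_{S_{I',x}}.$$
* The **share gate** $S_{I,x}$ has level $2I+1$, values $v\in\{0,\dots,X^2-1\}$, and cost $\frac12v^2$. It reads one wire of type 2, with quantity $v$, parent $C_I$, and signal $-z_{C_I}(x)$.

For $\theta$ as in (2), the *correct assignment* $z^\theta$ gives $C_I$ the value $u_I$ and $S_{I,x}$ the value $u_I(x)$. Put

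$$U_g^\theta(v)=c_g(v;\theta)+\sum_{e\text{ read by }g}a_e(v)\,\pi_e(z^\theta).$$

**Lemma 1.** *For every $\theta\in\Theta$, every gate $g$ and every $v\ne z_g^\theta$, we have $U_g^\theta(v)\ge U_g^\theta(z_g^\theta)+\frac14$.*

*Proof sketch.* Each $U_g^\theta$ is a quadratic whose nearest integer minimizer encodes the correct value. See Appendix A.1 for the full proof. ∎

We give $C_I$ the round and position of $I$. We give $S_{I,x}$ the round of $I$ and position $x$. The *round* and *target* of a wire are the round and position of its reader. Its *source* is $x$ for type 1, and the position of $I$ for type 2.

There is exactly one wire for each type, round, source and target, so there are $W=2mt^2$ wires. The parents of a wire all sit at its source, in rounds no later than its own. All quantities are integers in $[0,X^2)$.

### 3.2 Sharing goods between rounds

One good per wire would lead to a budget larger than $|\Theta|$. Instead, wire $e$ adds a multiple of a vector $\phi_e$ to the prices, and its reader buys a bundle $f_e$. Wire $e'$ then affects the reader of $e$ through

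$$A(e',e)=\langle\phi_{e'},f_e\rangle.$$

The next lemma makes all interference come from sources near the reader.

**Lemma 2.** *For some $D\le4t^2\sqrt b$ there are vectors $f_e\in\{0,\pm1\}^D$ and $\phi_e\in\mathbb Q^D$ such that, for all wires $e',e$ in rounds $k',k$:*

*(a) if $k'=k$, then $A(e',e)=\mathbf 1[e'=e]$;*

*(b) if $k'\ne k$ and $A(e',e)\ne0$, then the source of $e'$ is within distance $2|k-k'|$ of the target of $e$.*

*Proof sketch.* We work in the Fourier basis of the cube. At each frequency, we make the interference periodic in $k-k'$, with average period $O(\sqrt b)$. One good per residue class then suffices. For $k\ne k'$, we also make it a polynomial of degree at most $2|k-k'|$ in the frequency, which gives (b). See Appendix A.2 for the full proof. ∎

### 3.3 Traders who cancel interference

There is one trader for each wire $w$. Let $K_w$ contain each gate whose position is within distance $4m-2k$ of the source or target of $w$, where $k$ is the gate's round. Let $E_w$ be the set of wires read by gates of $K_w$. These sets have two properties.

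**(K1)** *If $A(e',w)\ne0$, then the parents of $e'$ lie in $K_w$.*

Indeed, by Lemma 2, either $e'=w$ or the source of $e'$ is within distance $2m$ of the target of $w$. In every round, $4m-2k\ge2m$.

**(K2)** *If $e\in E_w$, $\ell(e')<\ell(e)$ and $A(e',e)\ne0$, then the parents of $e'$ lie in $K_w$.*

Indeed, the rounds satisfy $k'\le k$, and Lemma 2(a) excludes equality. So the source of $e'$ is within distance $(4m-2k)+2(k-k')=4m-2k'$ of an endpoint of $w$. The parents sit at that source, in rounds at most $k'$.

For a small $\varepsilon>0$, define

$$p_e(z)=\sum_{e'}\varepsilon^{\ell(e')}A(e',e)\,\pi_{e'}(z).$$

Let $p_e^<$ and $p_e^>$ be the parts of this sum with $\ell(e')<\ell(e)$ and $\ell(e')>\ell(e)$, respectively.

An option of trader $w$ is a pair $(z,\nu)$. Here $z$ assigns values to the gates of $K_w$, and $\nu\in\{0,\dots,R\}$ with $R=WX^2$. Its demand and cost are

$$\mathrm{dem}(z,\nu)=\sum_{e\in E_w}a_e(z)f_e-\nu f_w,\tag{3}$$

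$$\mathrm{cost}(z,\nu)=\sum_{g\in K_w}\varepsilon^{\ell(g)}c_g(z_g;\theta)-\sum_{e\in E_w}a_e(z)\,p_e^<(z)+\nu\,p_w(z).\tag{4}$$

By (K1) and (K2), these expressions involve only gates of $K_w$. Informally, the trader guesses the values of nearby gates and buys their inputs. It is refunded the interference that its guesses predict, and it sells $f_w$ at the predicted price.

## 4 Frontier analysis

We show that this market separates $\Theta$, and then convert it into a patrol instance.

### 4.1 Correctness of the traders

**Lemma 3.** *For all sufficiently small $\varepsilon$, the market (3)–(4) is feasible and separates $\Theta$.*

*Proof sketch.* We use the correct signals as Lagrange multipliers. A trader whose first wrong guess is at level $\ell$ loses at least $\varepsilon^\ell/4$ there and gains only $O(\varepsilon^{\ell+1})$ elsewhere. A trader who guesses correctly is indifferent to $\nu$, so the market clears. See Appendix A.3 for the full proof. ∎

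### 4.2 Achieving a superpolynomial frontier

**Lemma 4.** *For every integer $B\ge X^{13t^2\sqrt b}$, there is a patrol instance with two groups, $W+1$ locations and budget $B$ that separates $\Theta$. Every plan that is optimal at a point of $\Theta$ spends the whole budget.*

*Proof sketch.* Goods become digits of the effort. The difficulty is that in (1) the coefficient of $\theta$ must be proportional to a monotone reward. Each $K_w$ contains few block gates, and after a translation their indices fall into one small set. We store their values in the leading digits of the effort and absorb the translation into $\gamma_i$. See Appendix A.4 for the full proof. ∎

**Theorem 1.** *There are constants $c>0$ and $N_0$ such that, for all $N\ge N_0$ and $B\ge2^{N^2}$,*

$$B^{c\sqrt{\log N}}\ \le\ V(N,B)\ \le\ 2(2B+2)^{\lceil\log_2N\rceil}.$$

*The lower bound holds with two groups and any prescribed positive Lipschitz constant. In particular, $\lfloor\sqrt{\log_2B}\rfloor$ locations can require $B^{\Omega(\sqrt{\log\log B})}$ plans.*

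*Proof sketch.* Choose $b=\Theta(\log N)$, and take $X$ as large as Lemma 4 permits. Then $\log|\Theta|/\log B=\Omega(m/\sqrt b)=\Omega(\sqrt b)$. The upper bound follows by repeatedly halving the set of locations. See Appendix A.5 for the full proof. ∎

## 5 Generalizability to other settings

**Knapsack with small weights.** In parametric knapsack, items have fixed positive integer weights and profits that are affine in $\theta$. The unbounded version allows several copies of each item.

**Theorem 2.** *For all large $n$, there is a parametric knapsack instance with at most $n$ items and capacity at most $n$ whose optimal value has $n^{\Omega(\sqrt{\log\log n})}$ linear pieces. This holds for both the 0/1 and the unbounded versions. In the unbounded version, every instance of this size has $n^{O(\log\log n)}$ pieces.*

The proof is in Appendix A.6. The numbers in our instances have polylogarithmic bit length, so no algorithm can list all the pieces in time polynomial in the input length and the capacity.

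**Diminishing returns.** Nonconcave rewards are essential. If every $\mu_i$ is concave, the greedy algorithm is optimal. Its output depends only on the order and signs of $NB$ marginal gains, each affine in $\lambda$. Hence $O(N^2B^2)$ plans suffice.

## 6 Related work

**Parametric optimization.** Nemesch et al. [2025] survey bounds on the number of breakpoints. For shortest paths, Gusfield's [1980] upper bound of $n^{O(\log n)}$ is tight up to the constant in the exponent [Carstensen, 1983b; Mulmuley and Shah, 2001]. Carstensen [1983a] gives knapsack instances with exponentially many breakpoints; by Gusfield's bound, such instances cannot have polynomially bounded weights. She also bounds the count when the *profits* are small integers, a result extended by Michini and Wang [2026].

The algorithm of Eben-Chaime [1996] takes time proportional to the product of the number of items, the capacity and the number of breakpoints. Theorem 2 shows that the last factor is not polynomially bounded in the first two. Holzhauser and Krumke [2017] give a fully polynomial approximation scheme.

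**Interpolation and interference.** Our circuit multiplies by evaluation and interpolation, following Toom [1963]. Frijio [2026] uses a similar interpolation to distribute the square of an integer in his disproof of the τ-conjecture for Newton polygons. His compression relies on cancellation between signed terms, which a maximization problem does not provide.

Lemma 2 builds on the idea of matching parity on the middle layers of the cube by a low-degree polynomial [Aspnes et al., 1994]. Alman and Williams [2017] and Golovnev and Haviv [2021] give related low-rank constructions. Canceling interference with side information is the principle of index coding [Bar-Yossef et al., 2011]. Certifying a discrete optimum by multipliers goes back to Everett [1963].

## 7 Conclusion

One tuning parameter, one budget constraint and two species suffice to produce superpolynomially many optimal patrol plans. The worst-case exponent of the budget is $(\log N)^{\Theta(1)}$, and we leave open where it lies between $\sqrt{\log N}$ and $\log N$. Our construction has very large constants and concerns exact optimality, so it does not preclude short approximate menus for real parks.

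## A Full proofs

### A.1 Decoding (Lemma 1)

For the share gate $S_{I,x}$, we have $U^\theta(v)=\frac12(v-u_I(x))^2+\text{const}$. The gap is therefore at least $\frac12$.

For the block gate $C_I$, each product $vu_{I'}$ has degree less than $t$. Hence $\sum_x\omega_xv(x)u_{I'}(x)=v(X)u_{I'}(X)$, and

$$\begin{aligned}U^\theta(v)&=\tfrac12v(X)^2-v(X)\,Q^I\Bigl(\theta-\sum_{I'<I}Q^{-I'}u_{I'}(X)\Bigr)\\&=\tfrac12\bigl(v(X)-u_I(X)-r\bigr)^2+\text{const}.\end{aligned}$$

Here $r=\sum_{I'>I}Q^{I-I'}u_{I'}(X)$ satisfies $0\le r\le X^{t/2}/(Q-1)\le\frac14$. If $v\ne u_I$, then $v(X)-u_I(X)$ is a nonzero integer. The gap is thus at least $\frac12\bigl((1-r)^2-r^2\bigr)=\frac12-r\ge\frac14$. ∎

### A.2 Sharing goods (Lemma 2)

**Periodic polynomials.** For integers $n$ and $j$, let $[n]_j$ be the representative of $n$ modulo $2|j|+1$ in $[-|j|,|j|]$. We define functions $F_n:\mathbb Z\to\mathbb Q$, for $n\in\mathbb Z$, by induction on $|n|$.

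Set $F_0(j)=(-1)^j$. For $n\ne0$, let $F_n$ be the polynomial of degree at most $2|n|-2$ that satisfies

$$F_n(j)=F_{[n]_j}(j)\tag{5}$$

at the $2|n|-1$ integers $j$ with $|j|<|n|$. The right side is already defined, because $|[n]_j|\le|j|<|n|$.

When $|j|\ge|n|$, we have $[n]_j=n$, so (5) holds trivially. Thus, for every $j$, the sequence $n\mapsto F_n(j)$ has period $2|j|+1$.

**Goods.** For $s,\xi\in\{0,1\}^b$, write $|s|=\sum_is_i$ and

$$\chi_s(\xi)=(-1)^{\sum_is_i\xi_i},\qquad j(s,\xi)=\sum_is_i\xi_i-\lfloor|s|/2\rfloor.$$

There is one good for each tuple $(\text{type},s,\xi,\rho)$, where $\rho$ is a residue modulo $2|j(s,\xi)|+1$.

For uniform $\xi$, the sum $\sum_is_i\xi_i$ has mean $|s|/2$ and variance at most $b/4$. Therefore

$$\mathbb E_\xi\bigl[2|j(s,\xi)|+1\bigr]\le\sqrt b+2\le2\sqrt b,$$

and $D\le4t^2\sqrt b$.

**Vectors.** Let $e$ have round $k$, source $x$ and target $y$. Both of its vectors vanish outside the goods that have its type and $s=x\oplus y$. On those goods, put

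$$f_e(\xi,\rho)=\chi_y(\xi)\,\mathbf 1[\rho\equiv k],\qquad \phi_e(\xi,\rho)=\frac{(-1)^{\lfloor|s|/2\rfloor}}{t}\,\chi_x(\xi)\,F_{\rho-k}\bigl(j(s,\xi)\bigr).$$

Periodicity makes $\phi_e$ well defined.

Let $e'$ have round $k'$ and source $x'$. If its type or its value of $s$ differs from that of $e$, then $A(e',e)=0$. Otherwise,

$$A(e',e)=(-1)^{\lfloor|s|/2\rfloor}\,\mathbb E_\xi\bigl[\chi_{x'\oplus y}(\xi)\,F_{k-k'}(j(s,\xi))\bigr].$$

If $k=k'$, this equals $\mathbb E_\xi[\chi_{x'\oplus y}\chi_s]=\mathbf 1[x'=x]$. Type, round, source and $s$ determine a wire, so (a) follows.

If $k\ne k'$, then $F_{k-k'}(j(s,\xi))$ is a polynomial in $\xi$ of degree at most $2|k-k'|$. It is orthogonal to $\chi_{x'\oplus y}$ whenever $|x'\oplus y|>2|k-k'|$. This proves (b). ∎

### A.3 Correctness of the traders (Lemma 3)

Fix $\theta\in\Theta$ and define the price vector

$$P=\sum_e\varepsilon^{\ell(e)}\pi_e(z^\theta)\,\phi_e.$$

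Wires of equal level lie in the same round, so Lemma 2(a) gives

$$\langle P,f_e\rangle=p_e(z^\theta)=p_e^<(z^\theta)+\varepsilon^{\ell(e)}\pi_e(z^\theta)+p_e^>(z^\theta).$$

Call $\mathrm{cost}+\langle P,\mathrm{dem}\rangle$ the *reduced cost* of an option. In any solution, total reduced cost equals total cost. By (3) and (4), the reduced cost of option $(z,\nu)$ of trader $w$ is

$$\begin{aligned}&\sum_{g\in K_w}\Bigl[\varepsilon^{\ell(g)}U_g^\theta(z_g)+\sum_{e\text{ read by }g}a_e(z_g)\,p_e^>(z^\theta)\Bigr]\\&\quad+\sum_{e\in E_w}a_e(z)\bigl(p_e^<(z^\theta)-p_e^<(z)\bigr)+\nu\bigl(p_w(z)-p_w(z^\theta)\bigr).\end{aligned}\tag{6}$$

Call the option *correct* if $z$ agrees with $z^\theta$ on $K_w$. The second line of (6) then vanishes, so all correct options of $w$ have the same reduced cost.

Suppose that the option is not correct. Let $\ell$ be the least level of a gate of $K_w$ on which $z$ and $z^\theta$ differ. We compare (6) with its value for a correct option. All implied constants below are independent of $\varepsilon$.

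* By (K1) and (K2), every signal in the second line has its parents in $K_w$. If its level is at most $\ell$, those parents have level below $\ell$, so the signal is the same under $z$ and $z^\theta$. The second line is therefore $O(\varepsilon^{\ell+1})$.
* In the first line, gates of level below $\ell$ contribute no difference. Gates of level above $\ell$ contribute $O(\varepsilon^{\ell+1})$.
* By Lemma 1, the gates of level $\ell$ contribute an excess of at least $\varepsilon^\ell/4-O(\varepsilon^{\ell+1})$.

There are finitely many parameters $\theta$, traders and options. So for all small $\varepsilon$, the correct options are exactly the minimizers of reduced cost.

Now let each trader $w$ take the correct option with

$$\nu=a_w(z^\theta)\cdot\bigl|\{w':w\in E_{w'}\}\bigr|\le R.$$

These demands sum to zero. Hence the market is feasible, and every optimal solution at $\theta$ uses only correct options.

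Each block gate is the parent of some wire $w$, and so lies in $K_w$. An optimal solution therefore determines every $u_I$, and with them $\theta$. ∎

### A.4 From markets to patrols (Lemma 4)

Fix $\varepsilon<1/Q$ as in Lemma 3, and put $\sigma=\varepsilon^2Q<1/Q$. The coefficient of $\theta$ in (4) is

$$-\sum_{I:\,C_I\in K_w}\sigma^I\,z_{C_I}(X).\tag{7}$$

**Step 1: translating the blocks.** We find integers $\Lambda_w$ and a set $\mathcal J\subset\mathbb Z$ with $|\mathcal J|\le t$ such that $I-\Lambda_w\in\mathcal J$ whenever $C_I\in K_w$.

Let $w$ have source $x$ and target $y$. Let $\Lambda_w$ take its upper $b/2$ bits from $x$ and its lower $b/2$ bits from $y$. Then $x-\Lambda_w$ and $y-\Lambda_w$ both lie in

$$\{r,\ r\sqrt t\ :\ r\in\mathbb Z,\ |r|<\sqrt t\},$$

a set of size at most $4\sqrt t$.

If $C_I\in K_w$, the position of $I$ differs from $x$ or $y$ by a signed sum of at most $4m=b/25$ distinct powers of two below $t$. The binary entropy of $1/25$ is less than $1/4$, so there are at most $t^{1/4}2^{4m}=t^{0.29}$ such sums. The round of $I$ takes $m$ values. Hence $I-\Lambda_w$ lies in a fixed set of size at most $4mt^{0.79}\le t$.

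**Step 2: encoding options as integers.** We use a mixed radix with two kinds of digits. There are $D$ low digits in base $X^3$. Above them is one digit $q_j$ in base $Q$ for each $j\in\mathcal J$, with smaller $j$ more significant.

The *size* of an option of trader $w$ is the integer with the following digits.

* Its low digits are the coordinates of its demand, each increased by $2R$. They lie in $[0,4R]$.
* Its digit $q_{I-\Lambda_w}$ is $z_{C_I}(X)$ for each $C_I\in K_w$. Its other high digits are zero.

Put $\delta_w=\sigma^{\Lambda_w}$. By (7), the cost of an option $o$ has the form

$$\alpha(o)-\theta\,\delta_w\sum_{j\in\mathcal J}\sigma^jq_j(o),\tag{8}$$

where $\alpha(o)$ does not depend on $\theta$. Options of one trader with equal size have equal demand and equal coefficient of $\theta$. Among them we keep one with least $\alpha$. This does not change the optimal costs, so the market still separates $\Theta$.

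Each trader becomes a location. We add a *slack* location with $\alpha=\delta=0$. Its options have zero low digits and arbitrary high digits in $[0,WX^{t/2}]$. Thus $N=W+1$.

We have $4RW<X^3$ and $2WX^{t/2}<Q$. So no carries occur when we add the sizes of at most one option per location.

Let $B_0$ have all low digits equal to $2RW$ and all high digits equal to $WX^{t/2}$. Choices of one option per location with total size $B_0$ correspond bijectively to solutions of the market: the low digits express that demands sum to zero, and the high digits determine the slack option. Moreover,

$$B_0<X^{3D}Q^{|\mathcal J|}\le X^{13t^2\sqrt b}\le B.$$

The *effort* of an option is its size, except that we add $B-B_0$ at the slack location.

**Step 3: rewards and densities.** For $\eta>0$ and integers $0\le n<X^{3D}Q^{|\mathcal J|}$, define

$$h(n)=\sum_{j\in\mathcal J}\sigma^jq_j(n)+\eta\,(n\bmod X^{3D}).$$

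This function is additive on sums without carries. Since $\sigma<1/Q$, we have $(Q-1)\sum_{j'>j}\sigma^{j'}<\sigma^j$. So $h$ is strictly increasing for small $\eta$. Fix $h_0>\max h$.

At each location, a plan *selects* the option of largest effort not exceeding $\beta_i$, if there is one. For $\kappa\ge0$, let

$$\mu_i(\beta_i)=\begin{cases}h_0+h(\mathrm{size}(o))-\kappa\,\alpha(o)&\text{if }o\text{ is selected},\\0&\text{if no option is selected.}\end{cases}$$

Let $\bar\delta$ be the mean of the $\delta_i$, and set

$$\gamma_i=\kappa(\delta_i-\bar\delta),\qquad d_{1i}=\frac1N+\frac{\gamma_i}2,\qquad d_{2i}=\frac1N-\frac{\gamma_i}2.$$

For small $\kappa$, the rewards are nonnegative and nondecreasing. The densities of each group are positive and sum to one, and $d_{1i}-d_{2i}=\gamma_i$ as required.

**Step 4: optimal plans.** Call a plan *exact* if every location selects an option and the selected sizes sum to $B_0$. Exact plans spend the whole budget. They correspond bijectively to solutions of the market, so at least one exists.

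At $\kappa=0$, objective (1) equals

$$h_0\cdot(\text{number of selected options})+h(\text{total selected size}).$$

Because $h_0>\max h$, a maximizer selects an option at every location. Its total size is then at most $B_0$. Since $h$ is strictly increasing, the maximizers are precisely the exact plans. By finiteness, for small $\kappa>0$ every plan that is optimal at a point of $\Theta$ is still exact.

For an exact plan, expanding (1) and using (8) gives

$$Nh_0+(1-\kappa\theta\bar\delta)\,h(B_0)-\kappa\bigl(\text{market cost at }\theta+O(\eta)+O(\kappa)\bigr).$$

The implied constants do not depend on $\eta$ or $\kappa$, and the first two terms do not depend on the plan. Choose $\eta$ small, and then $\kappa$ small. Every optimal plan at $\theta\in\Theta$ now corresponds to an optimal solution of the market, so the instance separates $\Theta$.

Finally, multiply all rewards by one small positive constant. This puts them in $[0,1]$ and meets any prescribed Lipschitz bound without changing the optimal plans. ∎

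**Bit length.** Let $M=t\log X$, so that $M\le\log B$. The points of $\Theta$, the circuit data and the numbers $A(e',e)$ have magnitudes and a common denominator bounded by $2^{M^{O(1)}}$. Since the gap in Lemma 1 is $1/4$, we may take $\varepsilon=2^{-M^{O(1)}}$. Distinct market costs at a point of $\Theta$ then differ by at least $2^{-M^{O(1)}}$, so $\eta$ and $\kappa$ may be chosen in the same form. For a fixed Lipschitz bound, all data therefore have $(\log B)^{O(1)}$ bits.

### A.5 Frontier bound (Theorem 1)

**Lower bound.** Choose the largest $m$ with $2mt^2+1\le N$. Then $b=\Theta(\log N)$. Put

$$X=\bigl\lfloor B^{1/(13t^2\sqrt b)}\bigr\rfloor.$$

Since $\log_2B\ge N^2\ge4t^4\ge13t^3b^{3/2}$, we have $X\ge t^t$. Also $X\ge B^{1/(26t^2\sqrt b)}$. By Lemma 4 and (2),

$$V(N,B)\ge X^{mt^2/2}\ge B^{m/(52\sqrt b)}=B^{\sqrt b/5200}.$$

**Upper bound.** This is Gusfield's halving argument. For a set $S$ of locations and $0\le r\le B$, let $\Phi_{S,r}(\lambda)$ be the best objective attainable on $S$ with budget $r$. It is convex and piecewise linear.

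For a single location, it has at most two pieces, according to the sign of $\lambda+(1-\lambda)\gamma_i$. If $S$ is split into $S'$ and $S''$, then

$$\Phi_{S,r}=\max_{0\le r'\le r}\bigl(\Phi_{S',r'}+\Phi_{S'',r-r'}\bigr).$$

A sum or maximum of convex piecewise linear functions has at most as many pieces as those functions have in total. Each of the $\lceil\log_2N\rceil$ levels of halving therefore multiplies the bound by at most $2(B+1)$. ∎

### A.6 Knapsack (Theorem 2)

**Lower bound.** Put $B=\lfloor\sqrt n\rfloor$ and $N=\lfloor\sqrt{\log_2B}\rfloor$, and take the instance of Theorem 1. For each location $i\in[N]$ and effort $\beta\in\{0,\dots,B\}$, create an item with profit $(1+\theta\gamma_i)\mu_i(\beta)$ and weight

$$\beta+(NB+1)\bigl((N+1)^{i-1}+(N+1)^N\bigr).$$

Set the capacity to

$$B+(NB+1)\Bigl(\sum_{i=1}^N(N+1)^{i-1}+N(N+1)^N\Bigr).$$

The capacity is less than $(NB+1)(N+1)^{N+1}$. For large $n$, both it and the number of items are therefore at most $B^2\le n$.

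Any multiset of items that fits has at most $N$ members, so its weights add without carries. It fills the knapsack exactly if and only if it has one item per location and total effort $B$.

Add a large common multiple of each item's weight to its profit. At every point of $\Theta$, all optimal packings now fill the knapsack exactly. By Lemma 4 they are optimal patrol plans. Both versions of knapsack thus separate $\Theta$, and $|\Theta|=n^{\Omega(\sqrt{\log\log n})}$.

**Upper bound for the unbounded version.** We combine halving with the support argument of Eisenbrand and Shmonin [2006]. For any $\theta$, take an optimal packing that is a vertex of the convex hull of all packings.

Suppose that it uses more than $\log_2(n+1)$ distinct items. Every subset of these items weighs at most $n$, so two different subsets have equal weight. Exchanging them in the two possible directions expresses the packing as the midpoint of two others, a contradiction.

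Let $\Psi_{k,r}(\theta)$ be the best profit with weight at most $r$ and at most $2^k$ distinct items. The function $\Psi_{0,r}$ has at most $n+1$ pieces, since a single item is best taken either not at all or as often as it fits. Also,

$$\Psi_{k+1,r}=\max_{0\le r'\le r}\bigl(\Psi_{k,r'}+\Psi_{k,r-r'}\bigr).$$

Counting as in Appendix A.5, the optimal value has at most

$$(n+1)(2n+2)^{\lceil\log_2\log_2(n+1)\rceil}=n^{O(\log\log n)}$$

pieces. ∎
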